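# A Trichotomy for Convex Margin-based Loss Functions under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every convex margin-based loss $V$ with $V'(0)<0$ is Fisher consistent. We compare these losses by the sample size they need when each is allowed its best kernel. The inputs lie on the unit sphere of a Hilbert space, the Bayes rule is linear with a small margin $\gamma$, and each label is flipped with probability $\varepsilon\in(0,1/2)$. The classifier is the method of regularization, with an intercept and an arbitrary bounded kernel. The answer depends on a number $\varepsilon_V$ determined by the slopes of $V$ at $\pm\infty$.

If $\varepsilon_V<\varepsilon$, as holds for every convex upper bound of the misclassification loss, then $\exp(c/\gamma)$ observations are needed. This is sharp, up to the constant $c$, for Lipschitz losses. If $\varepsilon_V=\varepsilon$, the best worst-case excess risk is of order $\min\{1,1/(\gamma\sqrt n)\}$, where the upper bound needs a mild condition on $V$. If $\varepsilon_V>\varepsilon$, the worst-case excess risk does not tend to zero.

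We also show that, for $n^{-1/2}\le\gamma\le n^{-\beta}$, no Fisher consistent convex loss improves on $1/(\gamma\sqrt n)$ by more than a factor $O(n^{\beta})$, even if the loss depends on $n$. The dimension of the hard distributions grows with $n$.

Key Words: Hinge loss, label noise, method of regularization, Ramsey's theorem, sample complexity.

## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with $Y\in\{-1,1\}$, and let $p(x)=P(Y=1|X=x)$. The excess risk $\mathcal E(f)$ of a function $f$ is the misclassification probability of $\mathrm{sign}(f)$ minus the Bayes risk. Given a kernel $K$ with reproducing kernel Hilbert space $H$, the method of regularization fits $f=b+w$ by minimizing

$$\frac1n\sum_{i=1}^nV(y_if(x_i))+\lambda\|w\|_H^2+\mu b^2,\qquad w\in H,\ b\in\mathbb R. \tag{1}$$

Here $\lambda>0$ and $0\le\mu<\infty$, so the intercept may be penalized or free. Throughout, a *loss* is a convex function $V:\mathbb R\to\mathbb R$ that is differentiable at $0$ with $V'(0)<0$. These are exactly the Fisher consistent convex functions (Lin, 2002; Bartlett, Jordan, and McAuliffe, 2006). With rich kernels they lead to consistent classifiers under general conditions (Zhang, 2004; Steinwart, 2005).

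Consistency does not tell us which loss to use. Lin (2002) proved that the hinge loss is the tightest convex upper bound of the misclassification loss, and asked whether this gives it a statistical advantage. In his experiments with regularization, it beat the square loss on step-shaped probabilities

$$p(x)=\tfrac12+(\tfrac12-\varepsilon)\,\mathrm{sign}[g(x)]. \tag{2}$$

He also observed that the linear loss $V(z)=-z$ turns regularization into kernel smoothing.

Model (2) is called random classification noise. For linear classification functions it is known to defeat the usual convex losses (Long and Servedio, 2010), and the linear loss can fail even without noise (Long and Servedio, 2022). These failures have been attributed to the restriction to linear functions. See van Rooyen, Menon, and Williamson (2015), and Mansour, Nock, and Williamson (2023). On the positive side, losses corrected for the noise level were used by Bylander (1994), Natarajan, Dhillon, Ravikumar, and Tewari (2013), and Diakonikolas, Gouleakis, and Tzamos (2019). With such a loss, Diakonikolas, Diakonikolas, Kane, Wang, and Zarifis (2023) learn a hyperplane with margin $\gamma$ to excess risk $\delta$ from about $\gamma^{-2}\delta^{-2}$ observations.

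For adversarial labels, Ben-David, Loker, Srebro, and Sridharan (2012) showed that the hinge loss is within a factor of two of the best convex loss for linear functions. Daniely, Linial, and Shalev-Shwartz (2014) proved lower bounds for all kernels, again for adversarial labels, under a bound on the norm of the fit. Theirs is the work closest to ours.

We compare all losses under (2), for affine $g$ with margin $\gamma$ and with no restriction on the dimension. The lower bounds allow any bounded kernel and any amount of regularization, so they include fits that interpolate the data. Every convex upper bound of the misclassification loss needs a sample size exponential in $1/\gamma$. The linear loss has no dimension-free guarantee at all. One particular sum of the hinge loss and the linear loss has excess risk $O(1/(\gamma\sqrt n))$, and for polynomially small margins no loss or kernel does better by a power of $n$.

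Section 2 defines the quantity that separates these cases. Section 3 gives the trichotomy, and section 4 gives lower bounds that are uniform over losses. Section 5 reduces an arbitrary kernel to a power series. Section 6 is a summary, and section 7 contains the proofs.

## 2 Examples of losses and their noise levels

Let $V'$ be the right derivative of $V$. Put $L_+=\max\{0,-V'(+\infty)\}$ and $L_-=-V'(-\infty)\in(0,\infty]$. The *noise level* of $V$ is

$$\varepsilon_V=\frac{L_+}{L_++L_-}\in[0,1/2].$$

It is unchanged when $V(z)$ is replaced by $aV(bz)+c$ with $a,b>0$, which is the equivalence of losses considered by Lin (2002).

**Example 2.1** A loss that is bounded below has $\varepsilon_V=0$. This covers the hinge, squared hinge, square, absolute deviation, logistic and exponential losses, and every upper bound of the misclassification loss.

**Example 2.2** The linear loss has $\varepsilon_V=1/2$.

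**Example 2.3** For $a\ge0$, the loss $[1-z]_+-az$ has $\varepsilon_V=a/(1+2a)$. Thus $a=\varepsilon/(1-2\varepsilon)$ gives $\varepsilon_V=\varepsilon$.

Under (2), the conditional risk at a point where $f(x)\,\mathrm{sign}[g(x)]=z$ is

$$U(z)=(1-\varepsilon)V(z)+\varepsilon V(-z).$$

The slope of $U$ at $+\infty$ has the sign of $\varepsilon-\varepsilon_V$. So the three cases below are those in which a very large correct value is eventually penalized, neutral or rewarded.

## 3 The trichotomy

Let $\mathbb S$ be the unit sphere of $\ell^2$, and fix $\varepsilon\in(0,1/2)$. A distribution on $\mathbb S\times\{-1,1\}$ has *margin* $\gamma$ if its Bayes rule is $\mathrm{sign}(g)$, where

$$g(x)=\theta_0+\langle\theta,x\rangle,\qquad \|\theta\|\le1,\quad|\theta_0|\le1,\quad |g(X)|\ge\gamma\ \text{ a.s.}$$

Let $\mathcal P(\gamma,\varepsilon)$ be the class of such distributions that satisfy (2). A *procedure* is a choice of $(V,K,\lambda,\mu)$ in (1), with $K$ a bounded positive semidefinite kernel on $\mathbb S$. No continuity or symmetry under rotations is assumed.

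**Theorem 3.1** *For every loss $V$ there are $c>0$ and $n_0$, depending only on $V$ and $\varepsilon$, with the following property. Let $n\ge n_0$ and $0<\gamma\le1/64$, and take any finite list of procedures with loss $V$. Then there is a finitely supported distribution in $\mathcal P(\gamma,\varepsilon)$ under which all minimizers $\hat f$ of all the listed procedures simultaneously satisfy the following.*

*(i) If $\varepsilon_V<\varepsilon$ and $n\le\exp(c/\gamma)$, then $\mathcal E(\hat f)\ge c$ with probability at least $1-1/n$.*

*(ii) If $\varepsilon_V=\varepsilon$, then $\mathcal E(\hat f)\ge c\min\{1,1/(\gamma\sqrt n)\}$ with probability at least $c$.*

*(iii) If $\varepsilon_V>\varepsilon$, then $\mathcal E(\hat f)\ge c$ with probability at least $1-1/n$.*

**Remark 3.1** The list may depend on $n$, $\gamma$ and $\varepsilon$, and its length does not enter the constants. Hence no method of tuning the kernel and the smoothing parameters over a prescribed finite grid avoids these bounds.

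The upper bound in the middle case uses one more condition, which Example 2.3 satisfies.

Assumption A: either $V$ is not affine on $(-\infty,0]$, or $V'(z)-V'(+\infty)=O(1/z)$ as $z\to\infty$.

**Theorem 3.2** *In both parts, $C$ depends only on $V$ and $\varepsilon$.*

*(i) Let $V$ be Lipschitz with $\varepsilon_V<\varepsilon$. Take $K(x,x')=1/(2-\langle x,x'\rangle)$ and $\lambda=\mu=n^{-1/2}$, with $n\ge2$. Then $E\,\mathcal E(\hat f)\le C/(\gamma\log n)$ throughout $\mathcal P(\gamma,\varepsilon)$.*

*(ii) Let $\varepsilon_V=\varepsilon$ and let Assumption A hold. There is a sequence $\lambda_n$, depending only on $V$, with the following property. If $K(x,x)\le1$, if (2) holds with $g=b+w$ and $b^2+\|w\|_H^2\le2$, and if $\lambda=\mu=\lambda_n$, then for every $\gamma>0$,*

$$E\,\mathcal E(\hat f)\le P\{|g(X)|<\gamma\}+\frac{C}{\gamma\sqrt n}.$$

*In particular, the linear kernel has $E\,\mathcal E(\hat f)\le C/(\gamma\sqrt n)$ throughout $\mathcal P(\gamma,\varepsilon)$.*

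**Remark 3.2** Theorem 3.2 is included to show that Theorem 3.1 is sharp. Part (i) follows Shalev-Shwartz, Shamir, and Sridharan (2011). The rate in part (ii) was obtained by Diakonikolas et al. (2023) for a gradient method with one piecewise linear loss. Here it is proved for the minimizer of (1) and for a whole class of losses.

## 4 Lower bounds uniform over losses

The constants in Theorem 3.1 depend on $V$. This leaves open what can be gained by changing the shape of the loss with $n$ and $\gamma$, or by tuning it. In this section the listed procedures may have different losses, and the constants do not depend on them.

First, if the flip probability can take two values, the exponential bound applies to every loss.

**Theorem 4.1** *There are $c>0$ and $n_0$, depending only on $\varepsilon$, with the following property. Let $n_0\le n\le\exp(c/\gamma)$, and take any finite list of procedures. Then there is a finitely supported distribution with margin $\gamma$ and $p(x)\in\{\varepsilon,1-\varepsilon,1\}$ under which, with probability at least $1-1/n$, all minimizers of all the listed procedures have $\mathcal E(\hat f)\ge c$.*

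Second, when the flip probability is constant, the rate in Theorem 3.2 (ii) cannot be improved by a power of $n$.

**Theorem 4.2** *Let $0<\beta<1/2$. There are $c>0$ and $n_0$, depending only on $\beta$ and $\varepsilon$, with the following property. Let $n\ge n_0$ and $n^{-1/2}\le\gamma\le n^{-\beta}$, and take any finite list of procedures. Then there is a finitely supported distribution in $\mathcal P(\gamma,\varepsilon)$ under which, with probability at least $c$, all minimizers of all the listed procedures have*

$$\mathcal E(\hat f)\ge\frac{n^{-\beta}}{\gamma\sqrt n}.$$

**Remark 4.1** Up to logarithms, unrestricted classifiers reach excess risk $\delta$ on $\mathcal P(\gamma,\varepsilon)$ from $\gamma^{-2}\delta^{-1}$ observations. Diakonikolas et al. (2023) prove a lower bound of about $\gamma^{-1/2}\delta^{-2}$ for efficient statistical query algorithms. Theorem 4.2 concerns a different class of methods. In its range of margins it gives both exponents in $\gamma^{-2}\delta^{-2}$, with no restriction on computation.

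**Remark 4.2** When the flip probability varies, failure of convex losses for linear functions was shown by Diakonikolas et al. (2019), and statistical query lower bounds by Diakonikolas and Kane (2022). Our distribution for Theorems 3.1 (i) and 4.1 has much mass near the boundary and a little noisy mass spread farther out. This layout, and the use of polynomial inequalities with it, are adapted from Daniely et al. (2014).

## 5 Reduction of an arbitrary kernel

Call $k(u)=\sum_{r\ge0}a_ru^r$ a *generating series* if all $a_r\ge0$ and $k(1)<\infty$. The following lemma says that every bounded kernel looks rotation invariant on suitably chosen points.

**Lemma 5.1** *Let $K$ be a bounded kernel on $\mathbb S$. Let $t_1,\dots,t_M\in\mathbb R^2$, not necessarily distinct, satisfy $\|t_i\|_1\le1/4$. There are a generating series $k$, a number $k_*\ge k(1)$, and a sequence of configurations of distinct points $x_1,\dots,x_M\in\mathbb S$ and unit vectors $\vartheta_1,\vartheta_2$, along which*

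$$(\langle\vartheta_1,x_i\rangle,\langle\vartheta_2,x_i\rangle)\to t_i,\qquad K(x_i,x_i)\to k_*,\qquad K(x_i,x_j)\to k(\tfrac14+t_i\cdot t_j)\quad(i\ne j).$$

*One sequence can serve finitely many kernels, each with its own $k$ and $k_*$.*

A *design* is a finite collection of groups. Group $j$ has a position $t_j\in\mathbb R^2$ with $\|t_j\|_1\le1/4$, a Bayes label $s_j$, a probability $\pi_j$, and a flip probability that is $0$ or $\varepsilon$. We require $s_j(\theta_0+\theta\cdot t_j)\ge2\gamma$ for all $j$, for some $|\theta_0|\le1$ and $\|\theta\|_1\le1$. Groups 1 and 2, called the *witnesses*, have $s_1=1$ and $s_2=-1$. In a sample, let $\hat\pi_j$ be the fraction of observations in group $j$, and let $e_j$ be the fraction of these that are flipped.

For $\sigma>0$, let $A^\sigma(z)$ be the unique $a$ with $a\in-\partial V(z+\sigma a)$. This is minus the derivative of the Moreau (1965) envelope of $V$. Given a nonconstant generating series $k$ and $k_*\ge k(1)$, put

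$$\tau_j=\frac{k_*-k(\frac14+t_j\cdot t_j)}{2n\lambda},\qquad A_j=A^{\tau_j}.$$

The optimality conditions for (1) will reduce to the system

$$f(t)=b+\frac1{2\lambda}\sum_j\hat\pi_js_j\varphi_j\,k(\tfrac14+t\cdot t_j),\qquad 2\mu b=S:=\sum_j\hat\pi_js_j\varphi_j, \tag{3}$$

$$\varphi_j=(1-e_j)A_j(z_j)-e_jA_j(-z_j),\qquad z_j=s_jf(t_j). \tag{4}$$

Call a solution *successful* if $z_1\ge0$ and $z_2\ge0$.

**Lemma 5.2** *Take a design and a finite list of procedures. Let $\Omega$ be an event determined by the $\hat\pi_j$ and $e_j$, on which every group is sampled and $\sum_iy_i>0$. Suppose that on $\Omega$ the system (3)–(4) has no successful solution, for any listed procedure, any nonconstant $k$ and any $k_*\ge k(1)$. Then there is a finitely supported distribution with margin $\gamma$, having the group and flip probabilities of the design, such that with probability at least $P(\Omega)-1/(2n)$ all minimizers of all the listed procedures satisfy*

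$$\mathcal E(\hat f)\ge\tfrac12(1-2\varepsilon)\min(\pi_1,\pi_2).$$

**Remark 5.1** For continuous rotation invariant kernels, such as the Gaussian and Laplace kernels, no limit is needed. By Schoenberg (1942), $K(x,x')=k(\langle x,x'\rangle)$ for a generating series $k$. With $\mathbf e_i$ orthonormal, the points $x_i=(\frac12,\,t_i,\,(\frac34-t_i\cdot t_i)^{1/2}\mathbf e_i)$ give equality in Lemma 5.1. Each of our lower bounds then holds for a single distribution in dimension at most $n^4$, simultaneously for all such kernels and all $\lambda$ and $\mu$.

## 6 Summary and discussion

For the problem studied here, closeness to the misclassification loss is the wrong guide to efficiency. The tightest convex upper bound and all other convex upper bounds need exponentially many observations, whatever bounded kernel is used. A fixed loss can have polynomial sample size only if its slopes at infinity match the noise level, and under Assumption A this is also sufficient. In particular, no fixed loss has polynomial sample size at two different noise levels.

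The lower bounds concern guarantees that are uniform in the dimension. They are compatible with consistency in each fixed dimension, and for general kernels we give no useful bound on the dimension required. They do not cover kernels constructed from the data, except by selection from a prescribed finite list or from the family in Remark 5.1. We have not settled the upper bound for losses with $\varepsilon_V=\varepsilon$ that violate Assumption A.

## 7 Proofs

We write $[a]_+=\max(a,0)$ and $[a]_-=\max(-a,0)$. In the lower bounds, $n$ is always sufficiently large. A sample is *regular* if $\sum_iy_i>0$, if $\pi_j/2\le\hat\pi_j\le2\pi_j$ for all $j$, and if the heaviest group has $\hat\pi_j\ge1/2$. In every design below, Chernoff's inequality shows that a sample is regular with probability $1-o(1/n)$.

**Properties of the system (3)–(4).** If $S>0$, then $b>0$ and $f(0)=b+k(\frac14)S/(2\lambda)>0$. Also, $\sum_j\hat\pi_j\varphi_jz_j$ equals $2\mu b^2$ plus a positive semidefinite quadratic form. Therefore

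$$f(0)\le0\ \Longrightarrow\ S\le0, \tag{5}$$

$$\sum_j\hat\pi_j\varphi_jz_j\ge0. \tag{6}$$

The function $A^\sigma$ is nonincreasing and $1/\sigma$-Lipschitz, and $A^\sigma(0)>0$. The map $z\mapsto z+\sigma A^\sigma(z)$ is nondecreasing and 1-Lipschitz. The definition gives

$$A^{\sigma'}(z)=A^\sigma\big(z+(\sigma'-\sigma)A^{\sigma'}(z)\big). \tag{7}$$

Hence, for $\sigma'\ge\sigma$, the number $A^{\sigma'}(z)$ lies between $(\sigma/\sigma')A^\sigma(z)$ and $A^\sigma(z)$.

Put $\tau=(k_*-a_0)/(2n\lambda)$. Since $\frac14+t_j\cdot t_j\le\frac12$, we have $\tau/2\le\tau_j\le\tau$. Define

$$A=A^{\tau/2},\qquad \ell_0=\tau A(0),\qquad B(z)=\max_{|u|\le z}|A(u)|.$$

Then $A_j$ lies between $A/2$ and $A$, and

$$|\varphi_j|\le B(|z_j|),\qquad \tau B(z)\le\ell_0+2z. \tag{8}$$

Suppose $e_j\le(1+2\varepsilon)/4$. By the Lipschitz property there is $c_0>0$, depending only on $\varepsilon$, such that

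$$\varphi_j\ge c_0A(0)\quad\text{if }|z_j|\le c_0\ell_0. \tag{9}$$

If also $e_j\ge\varepsilon/2$, then, after decreasing $c_0$,

$$\varphi_j\ge c_0B(|z_j|)\ \text{ if }z_j<0,\qquad \varphi_j\le[A(z_j)]_+-c_0B(z_j)\ \text{ if }z_j\ge0. \tag{10}$$

To see (10), note that $B(|z_j|)=A(-|z_j|)$ when $A(|z_j|)\ge0$. When $A(|z_j|)<0$, the two terms of $\varphi_j$ have the same sign.

Next write $k(\frac14+u)=\sum_rb_ru^r$. Then $b_r\ge0$, $b_1>0$, and

$$\sum_{r\ge1}b_r(3/4)^r\le2n\lambda\tau. \tag{11}$$

Suppose the witnesses are at $t_1=\rho(0,-h)$ and $t_2=\rho(0,h)$, and every other group has $t_j=\rho(u_{j1},u_{j2})$ and $s_j=1$. Put

$$\omega(v)=k(\tfrac14+\rho^2hv)-k(\tfrac14-\rho^2hv).$$

The ratio $\omega(v)/v$ is positive and nondecreasing on $(0,1]$. A successful solution has $f(t_2)\le f(t_1)$, so (3) gives

$$\sum_{j\ne1,2}\hat\pi_j\varphi_j\,\omega(u_{j2})\le\omega(h)\,(\hat\pi_1|\varphi_1|+\hat\pi_2|\varphi_2|). \tag{12}$$

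**Proof of Theorem 3.1 (ii) and (iii):** In both cases $0<L_+\le L_-<\infty$, and every $A_j$ takes values in $[L_+,L_-]$. All groups have flip probability $\varepsilon$.

For (iii), use only the witnesses, with $t_1=(\frac14,0)$, $t_2=0$ and $\pi_2=m$. Let $\Omega$ be the event that the sample is regular and $|e_1-\varepsilon|\le n^{-1/4}$. On $\Omega$, we have $\varphi_1\ge(1-e_1)L_+-e_1L_-\ge c>0$. Thus $S\ge c/2-2mL_->0$ for a small constant $m$. By (5), no solution is successful, and Lemma 5.2 applies.

For (ii), take $\rho=1/8$ and $h=64\gamma$. Place the witnesses as in (12), each with probability $m$. Put the remaining probability in group 0 at $\rho(1,1)$. The margin requirement holds with $\theta=(\frac12,-\frac14)$ and $\theta_0=0$.

Let $\Omega$ be the event that the sample is regular and $e_0\le\varepsilon-n^{-1/2}$. Its probability is bounded below by the central limit theorem. Since $(1-\varepsilon)L_+=\varepsilon L_-$, we have $\varphi_0\ge L_-/\sqrt n$ on $\Omega$. As $\omega(h)\le h\omega(1)$, inequality (12) implies $1/(2\sqrt n)\le4mh$. This fails for $m=c\min\{1,1/(\gamma\sqrt n)\}$ with $c$ small. Apply Lemma 5.2. ∎

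**Proof of Theorem 3.1 (i) and Theorem 4.1:** Let $m$ and $\eta$ be small constants. The constants $c,C$ in Steps 2–4 do not depend on them. Put $D=\lceil3\log_2n\rceil$. By the choice of $c$ in the theorems, we may assume $80\gamma D\le\eta$. All positions lie on the first axis, which we identify with $\mathbb R$.

*Step 1: the design.* Let $I=[-\frac14,0]\cup[4\gamma,\frac14]$. Let $q$ be a polynomial of degree at most $D$, and let $\|q\|$ be its maximum modulus on $[-\frac14,\frac14]$. Bernstein's inequality gives $|q'|\le5D\|q\|$ on $[0,4\gamma]$. Hence $\|q\|\le2\max_I|q|$ and

$$|q(4\gamma)-q(0)|\le40\gamma D\max_I|q|.$$

By the separation theorem and Carathéodory's theorem, the functional $q\mapsto(q(4\gamma)-q(0))/(40\gamma D)$ is a convex combination of $J\le D+2$ signed evaluations at points of $I$. Call these points $t_3,\dots,t_{J+2}$. Average the coefficients of the combination with the uniform weights. This gives probabilities $\nu_j\ge1/(2J)$ such that, for every such $q$,

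$$|q(4\gamma)-q(0)|\le\eta\sum_{j\ge3}\nu_j|q(t_j)|. \tag{13}$$

Take $t_1=4\gamma$, $t_2=0$ and $s_j=\mathrm{sign}(t_j-2\gamma)$. Let $\pi_1=1-2m$, $\pi_2=m$, and $\pi_j=m\nu_j$ for $j\ge3$. All flip probabilities equal $\varepsilon$, except that group 1 is noise free in Theorem 4.1. Let $\Omega$ be the event that the sample is regular and each $e_j$ is within $n^{-1/4}$ of its flip probability. Then $P(\Omega)\ge1-1/(2n)$.

By Lemma 5.2, it suffices to derive a contradiction from a successful solution on $\Omega$. Write $\langle\cdot\rangle$ for the $\nu$-average over $j\ge3$, and put $Z=\langle|z_j|\rangle$.

*Step 2: inequalities valid for every loss.* Truncate the series $\sum a_ru^r$ in (3) after degree $D$. By (8), the resulting polynomial differs from $f$ on $[-\frac14,\frac14]$ by at most

$$n2^{-D}\tau\max_j|\varphi_j|\le n^{-2}\big(\ell_0+2(z_1+z_2)+4JZ\big).$$

Since $z_1+z_2=f(4\gamma)-f(0)$, inequality (13) yields

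$$z_1+z_2\le2\eta(Z+\ell_0). \tag{14}$$

Success gives $f(0)\le0$, so (5) and (8) give

$$\hat\pi_1\varphi_1\le2m\big(B(z_2)+\langle B(|z_j|)\rangle\big). \tag{15}$$

Suppose $Z\le\ell_0$. By (9) and (14), the left side of (15) is at least $c_0A(0)/2$. By (8), the right side is at most $12mA(0)$. This is impossible for small $m$. Therefore $Z>\ell_0$, and $z_1+z_2\le4\eta Z\le Z/2$.

Define $\bar B=\langle|z_j|B(|z_j|)\rangle/Z$. Since $B$ is nondecreasing, Chebyshev's sum inequality gives $\bar B\ge\langle B(|z_j|)\rangle\ge A(0)$. The groups with $|z_j|\ge Z/2$ contribute at least half of $Z$, so $B(Z/2)\le2\bar B$. Thus (15) gives

$$\hat\pi_1\varphi_1\le6m\bar B. \tag{16}$$

It follows that the witnesses contribute at most $24m\eta\bar BZ$ to the sum in (6). Bound the other terms by (10) and divide by $m$. For small $\eta$ we obtain

$$\bar BZ\le C\,\big\langle[z_j]_+[A(z_j)]_+\big\rangle. \tag{17}$$

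*Step 3: Theorem 4.1.* Here $\varphi_1=A_1(z_1)$, so (16) gives $A(z_1)\le24m\bar B$. Split the average in (17) according to whether $z_j\ge z_1$. This gives

$$\bar BZ\le C\big(24m\bar BZ+A(0)z_1\big)\le C(24m+4\eta)\bar BZ,$$

which is false for small $m$ and $\eta$. So far all constants depend only on $\varepsilon$, and Theorem 4.1 is proved.

*Step 4: Theorem 3.1 (i).* Constants may now depend on $V$. Put $\ell=1+\ell_0$ and $\delta_1=(1-2\varepsilon)/4$. We claim that there is $\kappa_0\in(0,\varepsilon/(1-\varepsilon))$ such that, for all $\sigma\in[\tau/2,\tau]$,

$$|A^\sigma(z)-A^\sigma(0)|\le\delta_1A^\sigma(0)\ \text{ if }|z|\le c\ell,\qquad A^\sigma(z)\le\kappa_0A^\sigma(-z)\ \text{ if }z\ge C\ell. \tag{18}$$

Write $a=A^\sigma(0)$ and $T(z)=z+\sigma A^\sigma(z)$, and note that $\ell_0/4\le\sigma a\le\ell_0$.

For the first claim, choose $r_1>0$ so that any two subgradients of $V$ on $[-r_1,r_1]$ have ratio at most $1+\delta_1$ and are negative. If $\sigma a\le r_1/2$, then $|T(z)|\le r_1$ for $|z|\le r_1/2$, and $\ell$ is bounded. If $\sigma a>r_1/2$, the Lipschitz property gives the claim for $|z|\le\delta_1\sigma a$, and $\ell\le C\sigma a$.

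For the second claim, $\varepsilon_V<\varepsilon$ lets us choose $\kappa_0$ and $r_2>0$ so that $a'\le\kappa_0a''$ whenever $-a'$ is a subgradient at a point of $[r_2,\infty)$ and $-a''$ is one at a point of $(-\infty,-r_2]$. Let $z\ge r_2+\sigma a/\kappa_0$. We may assume $A^\sigma(z)>0$, so that $T(z)\ge r_2$. If $T(-z)\le-r_2$, we are done. Otherwise

$$\sigma A^\sigma(-z)>z-r_2\ge\sigma a/\kappa_0\ge\sigma A^\sigma(z)/\kappa_0.$$

This proves (18).

By its second part, $\varphi_j\le-cB(z_j)$ when $z_j\ge C\ell$. Use this in place of (10) for those groups in the derivation of (17). The result is $\bar BZ\le C\ell A(0)$. Since $\bar B\ge A(0)$, we get $Z\le C\ell$ and $z_1+z_2\le C\eta\ell$.

For small $\eta$, the first part of (18) now gives $\varphi_1\ge cA(0)$ and $B(z_2)\le2A(0)$. It also gives

$$\langle B(|z_j|)\rangle\le B(c\ell)+\frac{\bar BZ}{c\ell}\le CA(0).$$

These three bounds contradict (15) for small $m$. ∎

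**Proof of Theorem 3.2:** Since $\mu=\lambda$, we may work in the space with kernel $\tilde K=1+K\le2$. Its norm is denoted by $\|\cdot\|$.

(i) The function $U$ of section 2 has a minimizer $a>0$, and $U(z)\ge U(0)>U(a)$ for $z\le0$. Hence $\mathcal E(f)\le C\{EV(Yf(X))-U(a)\}$.

By strong convexity, replacing one observation changes $\hat f$ uniformly by at most $C/(n\lambda)$. The stability argument of Bousquet and Elisseeff (2002) then gives, for each fixed $f$,

$$EV(Y\hat f(X))\le EV(Yf(X))+\lambda\|f\|^2+C/(n\lambda).$$

We may assume that $\gamma\log n$ is large. Clip $(\theta_0+u)/\gamma$ to $[-1,1]$. By Jackson's theorem, this function is within $C/(\gamma D)$ on $[-1,1]$ of a polynomial $q(u)=\sum_{r\le D}q_ru^r$, and $|q_r|\le C^D$. See DeVore and Lorentz (1993). The function $f(x)=a\,q(\langle\theta,x\rangle)$ satisfies

$$EV(Yf(X))\le U(a)+\frac C{\gamma D},\qquad\|f\|^2\le a^2\sum_r2^{r+1}q_r^2\le C^D.$$

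Take $D=\lfloor c\log n\rfloor$, with $c$ so small that $C^D\le n^{1/4}$.

(ii) Rescale so that $L_-=1$ and $L_+=\kappa:=\varepsilon/(1-\varepsilon)$. Write $s_i=\mathrm{sign}[g(x_i)]$ and $\tilde K_i=\tilde K(x_i,\cdot)$. Optimality gives

$$2\lambda\hat f=\frac1n\sum_i\alpha_iy_i\tilde K_i,\qquad\alpha_i\in-\partial V(y_i\hat f(x_i))\subset[\kappa,1].$$

Put $(\zeta_i,r_i)=(\kappa,\alpha_i-\kappa)$ if $y_i=s_i$, and $(\zeta_i,r_i)=(-1,1-\alpha_i)$ otherwise. Then $r_i\ge0$ and

$$2\lambda\hat f=W+\frac1n\sum_ir_is_i\tilde K_i,\qquad W=\frac1n\sum_i\zeta_is_i\tilde K_i. \tag{19}$$

Given the inputs, the $\zeta_i$ are independent with mean zero. Hence $E\|W\|^2\le2/n$.

When $z=s_i\hat f(x_i)>0$, we have $r_i\le r(z)$, where $r(z)$ is the largest distance of $-\partial V(z)$ from $\kappa$ or of $-\partial V(-z)$ from $1$. Since $r(z)\to0$, the function $F(R)=\sup_{0<z\le\sqrt2R}zr(z)$ is $o(R)$. Taking the inner product of (19) with $\hat f$ gives

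$$2\lambda\|\hat f\|^2\le\|W\|\,\|\hat f\|+F(\|\hat f\|).$$

We choose $\lambda$ in two cases.

- *Case (a): $-V'(0)<1$.* Choose $R_n$ so that $F(R)\le R/\sqrt n$ for $R\ge R_n$, and take $\lambda=1/(R_n\sqrt n)$.
- *Case (b): $-V'(0)=1$.* Then $V$ is affine on $(-\infty,0]$, and Assumption A makes $F$ bounded. Choose $z_*>0$ so that $-\partial V\ge(1+\kappa)/2$ on $(-\infty,z_*]$, and take $\lambda=1/(nz_*)$.

In both cases $\lambda\|\hat f\|\le\|W\|+C/\sqrt n$. The inner product of (19) with $g$ therefore gives

$$\frac1n\sum_ir_i|g(x_i)|\le C(\|W\|+n^{-1/2}). \tag{20}$$

Let $f_i$ minimize (1) with the $i$th summand deleted. Strong convexity gives

$$2\lambda\|\hat f-f_i\|^2\le n^{-1}\alpha_iy_i(\hat f-f_i)(x_i),$$

and so $0\le y_i(\hat f-f_i)(x_i)\le1/(n\lambda)$.

Suppose $s_if_i(x_i)\le0$. In case (a), if $y_i=-s_i$, then $y_i\hat f(x_i)\ge0$ and $r_i\ge1+V'(0)>0$. In case (b), if $y_i=s_i$, then $y_i\hat f(x_i)\le z_*$ and $r_i\ge(1-\kappa)/2$. Whether $y_i$ is flipped is independent of $(x_i,f_i)$. Taking expectations in (20), we obtain

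$$P\{s_1f_1(x_1)\le0,\ |g(x_1)|\ge\gamma\}\le C/(\gamma\sqrt n).$$

Finally, $f_1$ is the estimate based on $n-1$ observations with smoothing parameter $\lambda n/(n-1)$. Replace $n$ by $n+1$. ∎

**Proof of Theorem 4.2:** Put $\rho=n^{-\beta/2}$, $\delta=n^{-1/2}$ and $D=\lceil4/\beta\rceil$. Let $\eta$ be a small constant. The constants $c,C$ in Steps 2–4 depend on $\beta$ and $\varepsilon$, but not on $\eta$. Set

$$h=\frac{8\gamma}{\rho\eta},\qquad m=\frac{\eta^3\delta}{h}=\frac{\eta^4\rho}{8\gamma\sqrt n}.$$

For large $n$ we have $n^{-1/2}\le h\le\eta$.

*Step 1: the design.* The positions are $t_j=\rho u_j$, and all flip probabilities equal $\varepsilon$.

- The witnesses have $u_1=(0,-h)$ and $u_2=(0,h)$, each with probability $m$.
- The *outer* groups form a fixed $(D+1)\times(D+1)$ grid in $[\frac12,1]^2$. Each has probability $\eta^2$ and label $1$.
- Group 0 has $u_0=(\eta^2,\eta)$, label $1$, and the remaining probability.

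The margin requirement holds with $\theta=(\frac12,-\frac\eta4)$ and $\theta_0=0$.

Let $\Omega$ be the event that the sample is regular, $e_0\in[\varepsilon-\delta,\varepsilon]$, and $e_j\in[\varepsilon+\delta,\varepsilon+2\delta]$ for all outer $j$. By the central limit theorem, $P(\Omega)$ is bounded below by a positive constant depending on $\beta$, $\varepsilon$ and $\eta$. Also, $(1-2\varepsilon)m/2\ge n^{-\beta}/(\gamma\sqrt n)$ for large $n$. By Lemma 5.2, it suffices to rule out a successful solution on $\Omega$.

Suppose there is one. Let $Z$ be the maximum of $|z_j|$ over the outer groups, and let $Z_*$ be the maximum over all groups.

*Step 2: the shape of $f$.* By (8) and (11), the function $u\mapsto f(\rho u)$ on $[-1,1]^2$ is within

$$n(3\rho^2)^{D+1}(\ell_0+2Z_*)\le n^{-2}(\ell_0+Z_*)$$

of a polynomial $q$ of degree at most $D$.

If $Z_*\le c_0\ell_0$, then (8), (9) and (12) give $c\,\omega(\eta)\le Cm\,\omega(h)\le C(mh/\eta)\,\omega(\eta)$. This is false, since $mh\to0$. So $\ell_0\le CZ_*$.

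The values of $q$ on the grid determine it, and all norms on a finite dimensional space are equivalent. Consequently $Z>0$ and

$$\ell_0+Z_*+\|q\|_{C^2([-1,1]^2)}\le CZ,\qquad|f(\rho u)-q(u)|\le Cn^{-2}Z. \tag{21}$$

Success means $f(t_2)\le0\le f(t_1)$. With (21), this gives

$$z_1+z_2\le ChZ,\qquad|z_0|\le C\eta Z,\qquad z_0\le C\eta^2Z. \tag{22}$$

The first two bounds use the gradient of $q$. For the last, linear extrapolation gives

$$q(\eta^2,\eta)\le q(0,h)+\frac{\eta-h}{2h}\{q(0,h)-q(0,-h)\}+C\eta^2Z,$$

and the first two terms on the right total at most $Cn^{-2}Z/h$.

We next show that $k'(\frac14+2\rho^2)\le2k'(\frac14)$. If not, the terms with $(1+8\rho^2)^{r-1}\le3/2$ make up at most three quarters of the series $k'(\frac14+2\rho^2)=\sum_rra_r(\frac14+2\rho^2)^{r-1}$. Then

$$k'(\tfrac14+2\rho^2)\le4\sum_{r\ge c/\rho^2}ra_r2^{1-r}\le n^{-3}\cdot2n\lambda\tau.$$

By (3), (8) and (21), the values $f(t_j)$ then differ by at most $Cn^{-2}Z$. Since $f(t_2)\le0\le f(t_1)$, this gives $Z\le Cn^{-2}Z$, which is impossible.

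It follows that, after multiplying $\omega$ by a positive constant, we may assume in (12) that

$$v\le\omega(v)\le2v,\qquad0\le v\le1. \tag{23}$$

*Step 3: comparing the groups.* By (11), $|\tau_i-\tau_j|\le3\rho^2\tau$. For arguments in $[-Z_*,Z_*]$, the shift in (7) is therefore at most $C\rho^2Z\le\eta^2Z$. For such arguments and any two groups,

$$A_j(z')\le A_i(z)\quad\text{whenever }z'\ge z+\eta^2Z. \tag{24}$$

Define

$$G_j(z)=(1-e_0)A_j(z)-e_0A_j(-z),\qquad Q_j=[G_j(|z_j|)]_-+\delta A_j(-|z_j|),\qquad Q=\max_jQ_j>0.$$

By (24), $Q_i\le Q_j$ whenever $|z_j|\ge|z_i|+\eta^2Z$. In view of (22), the maximum $Q$ is attained at an outer group $j^*$ with $|z_{j^*}|\ge Z/2$.

For $z\ge0$ we have $A_j(z)\le A_j(-z)$ and $[A_j(z)]_-\le2[G_j(z)]_-$. Hence $|\varphi_j|\le2Q/\delta$ for all $j$. Moreover,

$$\varphi_j=G_j(z_j)-(e_j-e_0)\{A_j(z_j)+A_j(-z_j)\},$$

and $e_j-e_0\in[\delta,3\delta]$ for outer $j$. These facts and (10) give, for $j\ne1,2$,

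$$\varphi_j\ge-6Q,\qquad\text{and}\qquad\varphi_j\ge cQ_j\ \text{ if }z_j<0. \tag{25}$$

For outer $j$ with $z_j\ge0$, they give

$$\varphi_j\le G_j(z_j)-\delta A_j(-z_j)+6\delta[G_j(z_j)]_-\le[G_j(z_j)]_+-Q_j/2. \tag{26}$$

By (23), the right side of (12) is at most $16mhQ/\delta=16\eta^3Q$. Isolate one term on its left side and bound the others below by (25). This yields

$$\varphi_0\le C\eta Q,\qquad\hat\pi_j\varphi_j\le C\eta Q\quad\text{for outer }j. \tag{27}$$

If $j$ is outer and $z_j\ge[z_0]_++\eta^2Z$, then (24) gives $G_j(z_j)\le G_0(z_0)=\varphi_0$. So by (26) and (27),

$$\varphi_j\le C\eta Q-Q_j/2. \tag{28}$$

*Step 4: the contradiction.* We bound the terms of (6), for small $\eta$.

- Group $j^*$ contributes at most $-c\eta^2QZ$, by (25) if $z_{j^*}<0$ and by (28) otherwise.
- Any other group with $z_j<0$ contributes at most $0$, by (25).
- An outer group with $z_j\ge[z_0]_++\eta^2Z$ contributes at most $C\eta^3QZ$, by (28).
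- Group 0 and each remaining outer group contribute at most $C\eta^3QZ$, by (22) and (27).
- The witnesses contribute at most $2m(2Q/\delta)ChZ\le C\eta^3QZ$, by (22).

The number of groups is bounded, so the sum in (6) is at most $(C\eta-c)\eta^2QZ$. This is negative for small $\eta$, a contradiction. ∎

**Proof of Lemma 5.1:** Let $\bar k=\sup_xK(x,x)$. Fix a word length $N$ and orthonormal vectors $\mathbf e_{l,a}$, for $l\le N$ and $a\in\mathbb Z$. To a word $v\in\mathbb Z^N$ associate the point $x(v)=N^{-1/2}\sum_l\mathbf e_{l,v_l}$ of $\mathbb S$. The *pattern* of two words is $(\mathrm{sign}(v_l-v_l'))_l\in\{-1,0,1\}^N$.

*Step 1: dependence on the pattern only.* We use the product Ramsey theorem (Graham, Rothschild, and Spencer, 1990). It states that, for any finite coloring of the $N$-tuples of subsets of $\mathbb Z$ with prescribed finite sizes, and for any $L$, there are $L$-element sets $B_1,\dots,B_N$ such that all tuples whose $l$th entry is a subset of $B_l$ have the same color.

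A pair of words with a given pattern is such a tuple, with sizes 1 and 2. Color it by $K(x(v),x(v'))$ rounded to a multiple of $1/L$, and apply the theorem successively to the $3^N$ patterns. Now let $L\to\infty$ along a subsequence on which the $3^N$ colors converge.

The limits define a kernel $\bar K$ on $\mathbb Z^N$ that depends only on the pattern. Each finite Gram matrix of $\bar K$ is a limit of Gram matrices of $K$, after an increasing relabeling of the letters in each coordinate. In particular, $\bar K$ is positive semidefinite. Let $\Phi$ be a feature map for it.

*Step 2: dependence on the agreement set only.* This step is a Hilbert space form of the classical passage from spreadable to exchangeable sequences, followed by a Hoeffding decomposition.

Fix words $v,v'$ and a coordinate $l$. Let $\Phi_a$ be the image of $v$ with its $l$th letter replaced by $a$. Let $\Phi'$ be the image of $v'$ with its $l$th letter replaced by $0$. By symmetry of $\bar K$, the product $\langle\Phi_a,\Phi_{a'}\rangle$ is the same for all $a\ne a'$. Hence the averages of $\Phi_a$ over $1\le a\le L$ and over $-L\le a\le-1$ are at distance $O(L^{-1/2})$. The product $\langle\Phi_a,\Phi'\rangle$ is constant on each of these two ranges, so the two constants agree.

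Thus $\bar K(v,v')$ depends only on $\{l:v_l=v'_l\}$. By Möbius inversion,

$$\bar K(v,v')=\sum_{E\subset\{1,\dots,N\}}c_E\prod_{l\in E}1\{v_l=v_l'\}.$$

Consider the product measure with factor $\delta_0-\delta_1$ for $l\in E$, and the uniform distribution on $L$ letters for $l\notin E$. As $L\to\infty$, the quadratic form of $\bar K$ at this measure tends to $2^{|E|}c_E$. Therefore $c_E\ge0$. Also $\sum_Ec_E\le\bar k$.

*Step 3: random words.* Put $R=\lceil\log N\rceil$. Call $l$ *heavy* if $\sum_{E\ni l,\,|E|\le R}c_E>N^{-1/2}$. There are at most $\bar kR\sqrt N=o(N)$ heavy coordinates.

Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $\{-1,1\}^2$. Given these, choose the letters of words $v^1,\dots,v^M$ independently. If $l$ is not heavy, set $v^i_l=0$ with probability $\frac12+\xi_l\cdot t_i$. In all other cases set $v^i_l=i$.

For $i\ne j$, the words $v^i$ and $v^j$ agree at the non-heavy coordinates independently, each with probability $\frac14+t_i\cdot t_j\le\frac12$. Thus

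$$E\bar K(v^i,v^j)=\sum_ra_r^{(N)}(\tfrac14+t_i\cdot t_j)^r,$$

where $a_r^{(N)}$ is the sum of $c_E$ over the $r$-element sets with no heavy coordinate.

The terms with $|E|>R$ are nonnegative and have total mean at most $\bar k2^{-R}$. Terms with disjoint sets $E$ are independent, so the remaining sum has variance at most $\bar kRN^{-1/2}$. Hence $\bar K(v^i,v^j)$ minus its mean tends to $0$ in probability as $N\to\infty$.

For $a=1,2$, put $\vartheta_a=N^{-1/2}\sum_l\xi_{la}\mathbf e_{l,0}$. By the law of large numbers, $\langle\vartheta_a,x(v^i)\rangle\to t_{ia}$ in probability. The words are distinct with probability tending to one.

Pass to a subsequence on which $a_r^{(N)}\to a_r$ for every $r$ and $\sum_Ec_E\to k_*$. Then $k_*\ge\sum_ra_r$. The means converge to $k(\frac14+t_i\cdot t_j)$, because the argument is at most $\frac12$. Choose realizations along which all the errors tend to zero. Then relabel the letters as in Step 1, in both the words and the $\vartheta_a$, so that $K$ is within $1/N$ of $\bar K$ on these words. Relabeling preserves inner products, so this gives the required sequence.

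For several kernels, use the product coloring in Step 1 and the union of the heavy sets in Step 3. ∎

**Proof of Lemma 5.2:** Apply Lemma 5.1 with each position repeated $n^3$ times. Spread the probability of each group uniformly over its $n^3$ points. Sufficiently far along the sequence of configurations, the distribution has margin $\gamma$. A point occurs twice in the sample with probability at most $1/(2n)$.

We claim that, sufficiently far along the sequence, the following holds for every sample in $\Omega$ without repetitions. No minimizer of a listed procedure is both nonnegative at an unsampled point of group 1 and nonpositive at an unsampled point of group 2. The claim implies that all unsampled points of one witness are misclassified, which proves the lemma.

Suppose the claim is false. There are finitely many procedures, labeled samples of indices, and pairs of indices. So one choice of these violates the claim along a subsequence.

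Let $\bar k=\sup_xK(x,x)$. The two sign conditions give $|b|\le\bar k^{1/2}\|w\|_H$. Comparing (1) with its value at $f=0$, and using $V(z)\ge V(0)+V'(0)z$, we get

$$\lambda\|w\|_H^2\le2|V'(0)|\,\bar k^{1/2}\|w\|_H.$$

Thus $b$ and $\|w\|_H$ stay bounded. The optimality conditions are

$$w=\frac1{2n\lambda}\sum_i\alpha_iy_iK(x_i,\cdot),\qquad2\mu b=\frac1n\sum_i\alpha_iy_i,\qquad\alpha_i\in-\partial V(y_i\hat f(x_i)).$$

The $\alpha_i$ are bounded as well. Pass to a further subsequence on which they and $b$ converge, and use the same symbols for the limits. With $j(i)$ the group of observation $i$, define

$$f(t)=b+\frac1{2n\lambda}\sum_i\alpha_iy_i\,k(\tfrac14+t\cdot t_{j(i)}).$$

The fitted value at an unsampled point of group $j$ tends to $f(t_j)$. In particular, $f(t_2)\le0\le f(t_1)$. The fitted value at $x_i$ tends to $f(t_{j(i)})+\tau_{j(i)}\alpha_iy_i$. Since the graph of $\partial V$ is closed,

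$$\alpha_i\in-\partial V\big(y_if(t_{j(i)})+\tau_{j(i)}\alpha_i\big).$$

If $k$ is nonconstant, this says that $\alpha_i=A_{j(i)}(y_if(t_{j(i)}))$. We have then obtained a successful solution of (3)–(4), contrary to the hypothesis.

If $k$ is constant, then $f$ is constant, and so $f\equiv0$. The $\tau_j$ are then all equal, so all the $\alpha_i$ equal one positive number. Since $\sum_iy_i>0$, we get $\sum_i\alpha_iy_i>0$. This forces $b>0$ and $f>0$, again a contradiction. ∎
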